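# On the rate of divergence in quadratic fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize the ratio of a quadratic and an affine function over an unbounded region given by a linear matrix inequality of order $k$. The denominator is assumed to be positive on the region and to increase along every recession direction. When the supremum is infinite, the maximum over the points with denominator at most $R$ grows like $R^\gamma$. We show that the least possible $\gamma$ is $2^{-\Theta(k^2)}$, and that divergence this slow already occurs for the convex function $x_1^2/x_3-x_2$. For a fixed inertia, it can occur exactly when the quadratic form has at least two positive eigenvalues and a negative one; otherwise $\gamma\ge 2^{-k-4}$. For each fixed inertia with a positive eigenvalue, we determine up to a constant factor the least order needed to produce any given rational $\gamma\in(0,1)$.

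*Keywords:* Fractional Programming, Spectrahedra, Error Bounds

*Mathematics Subject Classification.* Primary 90C32; Secondary 90C22, 14P10.

## 1 Introduction

Cambini, Carosi and Martein [6] studied when a quadratic fractional function has finite supremum on a closed unbounded set. Recession directions settle the question except in a borderline case, which they analyzed for semidefinite numerators and for products of two affine functions. Later existence results based on asymptotic cones are due to Lara [10] and Nghi [12].

We ask how narrow the borderline is, that is, how slowly an unbounded ratio can diverge. The answer tells us how far a growth condition can be relaxed while still guaranteeing a finite supremum. On arbitrary closed sets there is no slowest rate, so we consider regions given by a linear matrix inequality of order $k$. We assume throughout that the denominator is positive and increases along recession directions.

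Sturm's error bound [16] limits the degeneracy of such an inequality to exponents $2^{-O(k)}$. The extremal examples we know of [8], [14], [16] spend at least one row of the matrix on each squaring. General semialgebraic estimates [3], [4] give only $2^{-O(k^2)}$. Algebraic degrees $2^{\Theta(k^2)}$ do occur for random spectrahedra [9], but a large degree does not imply a small exponent.

Our main result (Theorem 3.1) is that the exponent $2^{-\Theta(k^2)}$ is reached, and with a numerator of rank three. We place $m^2$ successive multiplications in one product of matrices of size $O(m)$, and use semidefinite duality to enforce them all with a single nonconvex square. We then show that this cannot happen when the quadratic form is semidefinite or has one positive eigenvalue. These cases include both classes of numerators in [6], and they are the only exceptions (Theorem 4.2). The construction also shows that Sturm's bound fails badly when one square is subtracted from a linear objective.

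We write $u\asymp v$ when $u/v$ lies between two positive constants. The letters $c,C$ denote positive constants which may depend on the problem and change from line to line. Logarithms are in base 2, and matrices carry the trace inner product and its norm. We freely use semialgebraic selections and Puiseux expansions [4].

## 2 The divergence exponent of a quadratic fractional function

A *spectrahedron of order $k$* is a set

$$X=\Big\{x\in\mathbb R^n: A_0+\sum_i x_iA_i\succeq0\Big\},$$

where the $A_i$ are symmetric $k\times k$ matrices. Several inequalities are combined as diagonal blocks, so their orders add. If $X\ne\emptyset$, its recession cone is $RecX=\{d:\sum d_iA_i\succeq0\}$.

For an unbounded spectrahedron $X$ and a symmetric matrix $Q$, consider

$$\sup_{x\in X}\left[f(x)=\frac{x^TQx+a^Tx+a_0}{\ell(x)}\right],\qquad \ell(x)=b^Tx+b_0. \tag{2.1}$$

The following assumption is always part of Problem (2.1):

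$$\ell>0\ \text{ on } X,\qquad b^Td>0\ \text{ for all } d\in RecX\setminus\{0\}. \tag{2.2}$$

By compactness, (2.2) is equivalent to $\ell(x)\asymp1+\|x\|$ on $X$. Hence

$$f(x)=\frac{x^TQx}{\ell(x)}+O(1)\quad\text{on }X. \tag{2.3}$$

In particular the supremum is finite if $Q$ is negative semidefinite, as in [6, Theorem 3.2]. The condition on $b^Td$, used tacitly there, is needed: consider $f(x)=x/1$ on $[0,+\infty)$.

By (2.2), the map $d\mapsto\sum d_iA_i$ is injective, so $n\le k^2$.

The function $M(R)=\max\{f(x):x\in X,\ \ell(x)\le R\}$ is defined for large $R$. It is semialgebraic, nondecreasing and $O(R)$.

**Definition 2.1** *If the supremum in (2.1) is infinite, the divergence exponent is the rational number $\gamma\in(0,1]$ such that $M(R)\asymp R^\gamma$ as $R\to+\infty$.*

We shall use Sturm's theorem [16] in the following form. If an affine space $\mathcal A$ of symmetric $k\times k$ matrices meets the positive semidefinite cone $\mathcal P$, then on every bounded set

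$$\operatorname{dist}(Z,\mathcal A\cap\mathcal P)\le C\big(\operatorname{dist}(Z,\mathcal A)+\operatorname{dist}(Z,\mathcal P)\big)^{2^{-k}}. \tag{2.4}$$

Standard tools impose two restrictions on $\gamma$.

**Proposition 2.1** *Let Problem (2.1) have divergence exponent $\gamma$, with denominator $q$ in lowest terms.*

*i) $q\le2^{C_0k^2}$, where $C_0$ is an absolute constant.*

*ii) If $\gamma<1$, then $d^TQd\le0$ on $RecX$ and $\gamma\le1-2^{-k}$.*

**Proof.** i) We have $v\le M(R)$ if and only if there exist $x$ and a $k\times k$ matrix $H$ with

$$A_0+\sum x_iA_i=HH^T,\qquad \ell(x)\le R,\qquad v\,\ell(x)\le x^TQx+a^Tx+a_0.$$

Eliminating $N$ existentially quantified variables from conditions of degree two gives conditions of degree $2^{O(N)}$ [4, Theorem 14.16]. Here $N\le2k^2$. The points $(R,M(R))$ lie on the boundary of the set so described. Hence some nonzero polynomial of degree at most $2^{C_0k^2}$ vanishes at them for arbitrarily large $R$. Two of its monomials must have the same order of growth, so $i+j\gamma=i'+j'\gamma$ with $j\ne j'$. Thus $q$ divides $j-j'$.

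ii) If $d^TQd>0$ for some $d\in RecX$, then $f$ grows linearly on a feasible ray and $\gamma=1$. So $d^TQd\le 0$ on $RecX$.

Let $x\in X$ and $t=\ell(x)$. The matrix $\sum(x_i/t)A_i$ is bounded and lies within $O(1/t)$ of $\mathcal P$. By (2.4) and injectivity, some $d\in RecX$ satisfies $\|x/t-d\|\le Ct^{-2^{-k}}$. Therefore $x^TQx\le Ct^{2-2^{-k}}$, and (2.3) concludes the proof. ■

## 3 On the divergence of a ratio with a numerator of rank three

We now show that, up to a constant factor in $k$, these are the only restrictions.

The first step places many multiplications in one matrix product. The arrangement is inspired by Strassen's degeneration of matrix multiplication to quadratically many independent products [15]. In place of his small parameter, we order the products so that every unwanted term contains a later variable.

Given $u_0,\dots,u_{m^2-1}$ and $w_0,\dots,w_{m^2-1}$, define matrices $B(u)$ and $D(w)$ with rows $0,\dots,m-1$ and columns $-(m-1),\dots,m-1$. For $0\le i,j<m$, put $u_{mi+j}$ in position $(i,j-i)$ of $B(u)$, and put $w_{mi+j}$ in position $(j,j-i)$ of $D(w)$. All other entries are zero. For $r=mi+j$ we get

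$$\big(B(u)D(w)^T\big)_{ij}=u_rw_r+\sum_{\delta\ne0}u_{r+\delta}\,w_{r-m\delta}, \tag{3.1}$$

where the sum is restricted by $0\le j+\delta<m$ and $0\le i-\delta<m$. Each term of this sum has a factor of index greater than $r$.

**Example 3.1** *For $m=2$,*

$$\begin{pmatrix}0&u_0&u_1\\u_2&u_3&0\end{pmatrix}\begin{pmatrix}w_2&w_0&0\\0&w_3&w_1\end{pmatrix}^T=\begin{pmatrix}u_0w_0&u_1w_1+u_0w_3\\u_2w_2+u_3w_0&u_3w_3\end{pmatrix}.$$

**Lemma 3.1** *Let $m\ge 1$, and let $\nu_1,\nu_2$ be positive integers less than $2^{m^2+1}$. There exist a $(6m+1)\times(2m-1)$ matrix $G(z)$, linear in a vector $z$, a linear map $L$ on symmetric matrices and a vector $z^0$ with the following properties.*

*i) The analytic solution $z^*(\tau)$, with $z^*(0)=0$, of*

$$z=\tau z^0+L\big(G(z)G(z)^T\big) \tag{3.2}$$

*has one coordinate $\asymp\tau^{\nu_1}$ and one coordinate $\asymp\tau^{\nu_2}$ as $\tau\to0^+$.*

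*ii) One entry of $G(\tau z^0+L(Y))$ equals $\tau$ for every $Y$.*

**Proof.** We follow the binary ladder of [11]. From the binary digits of $\nu_1$, choose a sequence $e_0=1,e_1,\dots,e_{m^2}$ which contains $\nu_1$ and satisfies $e_{r+1}\in\{2e_r,2e_r+1\}$. Take unknowns $u_r,v_r$ for $0\le r\le m^2$. Let $w_r$ stand for $u_r$ if $e_{r+1}$ is even, and for $v_r$ otherwise. Impose $u_0=\tau$, $v_0=u_0^2$ and, for $r=mi+j<m^2$,

$$u_{r+1}=\big(B(u)D(w)^T\big)_{ij},\qquad v_{r+1}=\big(B(v)D(w)^T\big)_{ij}.$$

Do the same for $\nu_2$ with new unknowns $u',v'$, starting from $u'_0=\tau$ and $v_0'=u_0^2$.

Let $z=(u,v,u',v')$. Form $G(z)$ by stacking the six matrices used above and the row $(u_0,0,\dots,0)$. Every right-hand side is either $\tau$ or an entry of $GG^T$. So the system has the form (3.2), and ii) holds.

The map $\Phi(z)=L(G(z)G(z)^T)$ is homogeneous quadratic, so $z^*$ exists by the implicit function theorem. Its Taylor series is obtained by iterating $z\mapsto\tau z^0+\Phi(z)$ from $0$, each step fixing at least one more coefficient. All its coefficients are therefore nonnegative.

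The iteration preserves the following bounds on the orders of vanishing at $\tau=0$:

$$\operatorname{ord}u_r\ge e_r,\qquad \operatorname{ord}v_r\ge e_r+1. \tag{3.3}$$

Indeed, under (3.3) the terms $u_rw_r$ and $v_rw_r$ have orders at least $e_{r+1}$ and $e_{r+1}+1$. By (3.1), every other term has one factor of order at least $e_{r+1}$ and another of order at least 1.

Thus $z^*$ satisfies (3.3). Since no cancellation is possible, the terms $u_rw_r$ and $v_rw_r$ give equality in (3.3) by induction on $r$. The same argument applies to $u',v'$, and i) follows. ■

We must now enforce the equations (3.2). The usual semidefinite relaxation replaces $GG^T$ by a matrix $Y\succeq GG^T$. The penalty $\operatorname{tr}Y-\|G\|^2$ would restore equality, but its quadratic part has rank of order $m^2$. We use a duality gap instead, which is linear apart from one product.

Duality gaps are used as penalties in bilevel programming [2], and our dual solution is of the kind used in [7] to prove local exactness of relaxations. On polyhedra, the ability of one square to enforce many conditions goes back to [13].

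**Lemma 3.2** *Let $m,\nu_1,\nu_2$ be as in Lemma 3.1. There exist a compact spectrahedron $K$ of order $16m+4$ and linear functions $\tau,p,g,\alpha_1,\alpha_2$ of its variables $y$ such that, with $\Delta=g-p^2$, the following statements hold.*

*i) On $K$ we have $\tau\ge0$, $\Delta\ge0$ and*

$$c\,\tau^{\nu_i}-C\Delta\le\alpha_i\le C\tau^{\nu_i}+C\Delta,\qquad i=1,2.$$

*ii) On $K$ we have $\|y\|^2\le Cg$ and $g\le C(\tau^2+\Delta)$.*

*iii) $K$ contains a continuous arc, parametrized by the value of $\tau\in[0,\tau_0]$ with $\tau_0>0$, on which $\Delta=0$.*

*iv) The functions $p$ and $g+\theta\alpha_i$ are linearly independent for every real $\theta$ and $i=1,2$.*

**Proof.** Put $G^0=G(z^0)$ and $\mathcal G=G\circ L$, and let $\mathcal G^*$ be the adjoint of $\mathcal G$. The variables are $y=(\tau,\eta,Y,U,V)$. Here $\tau,\eta$ are scalars, $Y$ and $U$ are symmetric of orders $6m+1$ and $2m-1$, and $V$ has the shape of $G$. Set

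$$z=\tau z^0+L(Y),\qquad G=G(z)=\tau G^0+\mathcal G(Y),\qquad S=I+2\mathcal G^*(V),$$

$$\xi=\langle G^0,V\rangle,\qquad p=\tau+\xi,\qquad g=2\operatorname{tr}U+2\operatorname{tr}Y+\eta .$$

Let $\alpha_1,\alpha_2$ be the coordinates of $z$ singled out in Lemma 3.1. Statement iv) holds because $p\neq0$ and $\eta$ occurs only in $g$.

For a small $\varepsilon>0$, define $K$ by $\tau\ge0$, $g\le\varepsilon$ and

$$Z=\begin{pmatrix}I&G^T\\G&Y\end{pmatrix}\succeq0,\qquad W=\begin{pmatrix}U&-V^T\\-V&S\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1&\tau-\xi\\\tau-\xi&\eta\end{pmatrix}\succeq0 .$$

The total order is $2+8m+8m+2$.

*Size of feasible points.* On $K$ the three summands of $g$ are nonnegative, and $\tau^2\le\|G\|^2\le\operatorname{tr}Y$. The $2\times2$ minors of $W$ give

$$\|V\|^2\le\operatorname{tr}S\,\operatorname{tr}U\le C(1+\|V\|)\operatorname{tr}U.$$

For small $\varepsilon$ this forces $\|V\|\le1$, and then $\|V\|^2\le C\operatorname{tr}U$. Hence $\|y\|^2\le Cg\le C\varepsilon$, with $C$ independent of small $\varepsilon$. In particular $K$ is compact.

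Fix $\varepsilon$ so small that, throughout $K$:

- $S\succeq I/2$;
- $z^*(\tau)$ is defined and satisfies the estimates of Lemma 3.1;
- $z$ and $z^*(\tau)$ lie in a ball on which $\Phi$ has Lipschitz constant $1/2$.

*The gap.* The definition of $S$ cancels all products between $Y$ and $V$:

$$\langle Z,W\rangle=\operatorname{tr}U-2\langle G,V\rangle+\langle Y,S\rangle=\operatorname{tr}U+\operatorname{tr}Y-2\tau\xi .$$

Since $p^2=(\tau-\xi)^2+4\tau\xi$, it follows that

$$\Delta=2\langle Z,W\rangle+\big(\eta-(\tau-\xi)^2\big). \tag{3.4}$$

On $K$ the matrix $E=Y-GG^T$ is positive semidefinite, and $Z\succeq\operatorname{diag}(0,E)$. Therefore

$$\Delta\ge2\langle Z,W\rangle\ge2\langle E,S\rangle\ge\operatorname{tr}E\ge\|E\|.$$

Now $z=\tau z^0+\Phi(z)+L(E)$. Subtracting the equation for $z^*(\tau)$ gives

$$\|z-z^*(\tau)\|\le2\|L(E)\|\le C\Delta,$$

which proves i).

Next, $\Delta\ge2\operatorname{tr}U-4\tau\xi$ and $\xi^2\le C\operatorname{tr}U$ imply $\operatorname{tr}U\le C(\tau^2+\Delta)$. Hence $g=\Delta+(\tau+\xi)^2\le C(\tau^2+\Delta)$, which completes ii).

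*The arc.* For small $\tau\ge0$, take $Y=G(z^*(\tau))G(z^*(\tau))^T$. By (3.2) we have $z=z^*(\tau)$, so $Y=GG^T$, $Z\succeq0$ and $G=O(\tau)$. The linear equation

$$V=\big(I+2\mathcal G^*(V)\big)G$$

then has a unique solution, which is continuous in $\tau$ and is $O(\tau)$. Put $U=G^TSG$ and $\eta=(\tau-\xi)^2$. As $V=SG$ and $S$ is close to $I$,

$$W=\begin{pmatrix}-G&I\end{pmatrix}^TS\begin{pmatrix}-G&I\end{pmatrix}\succeq0,\qquad\begin{pmatrix}-G&I\end{pmatrix}Z=0 .$$

For small $\tau$ this point lies in $K$, and (3.4) gives $\Delta=0$. ■

We can now prove the main result.

**Theorem 3.1** *Let $\gamma\in(0,1)$ be rational with denominator $q\le2^{m^2}$, and set $J=\lceil\log\frac1{1-\gamma}\rceil$. There is a spectrahedron $X$ of order $16m+2J+5$ on which*

$$f(x)=\frac{x_1^2-x_2x_3}{x_3}$$

*satisfies (2.2) and has infinite supremum with divergence exponent $\gamma$. In particular, $\gamma=2^{-m^2}$ occurs with order $16m+7$.*

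**Proof.** The integers $\nu_1=q$ and $\nu_2=2^J(1-\gamma)q$ satisfy $\nu_1\le\nu_2<2q$, so Lemma 3.2 applies. By its part i), $\tau^{\nu_1}\le C(|\alpha_1|+\Delta)$ on $K$. Since $\nu_2/\nu_1\ge1$ and $\Delta$ is bounded, the upper bound on $\alpha_2$ yields a number $\theta>0$ with

$$\theta\alpha_2\le|\alpha_1|^{\nu_2/\nu_1}+\Delta\quad\text{on }K. \tag{3.5}$$

Let $X$ consist of the points $x=(y,t,s_1,\dots,s_{J-1})$ such that

$$t\ge1,\qquad \bar y:=y/t\in K,\qquad\begin{pmatrix}t&s_{i-1}\\s_{i-1}&s_i\end{pmatrix}\succeq0\quad(i=1,\dots,J),$$

where $s_0=\alpha_1(y)$ and $s_J=1$. After multiplication by $t$, the condition $\bar y\in K$ is a linear matrix inequality in $(y,t)$. So $X$ has the stated order.

The last $J$ conditions say that $(s_{i-1}/t)^2\le s_i/t$. They force $0\le s_i\le t$ for $i\ge1$, and they can be satisfied exactly when

$$|\alpha_1(\bar y)|\le t^{-2^{-J}}. \tag{3.6}$$

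Thus $\|x\|\asymp t$ on $X$, and (2.2) holds with $\ell=t$.

By Lemma 3.2 iv), we may choose linear coordinates with $x_1=p(y)$, $x_2=g(y)-\theta\alpha_2(y)$ and $x_3=t$. Then

$$f=t\big(\theta\alpha_2(\bar y)-\Delta(\bar y)\big).$$

From (3.5) and (3.6) we obtain $f\le t^{1-2^{-J}\nu_2/\nu_1}=t^\gamma$ on $X$.

On the arc of Lemma 3.2 we have $\Delta=0$ and $\alpha_i\asymp\tau^{\nu_i}$. By continuity, for every large $t$ some point $\bar y$ of the arc gives equality in (3.6). At the corresponding point of $X$,

$$f\asymp t\,\alpha_1(\bar y)^{\nu_2/\nu_1}=t^\gamma.$$

Hence $M(R)\asymp R^\gamma$. ■

By Proposition 2.1 ii), all these problems satisfy the necessary condition for a finite supremum given in [6, Theorem 3.1].

## 4 On the role of the inertia of the numerator

Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $Q$. Theorem 3.1 has $(n_+,n_-)=(2,1)$. A convex numerator has $n_-=0$, and a product of two affine functions has $n_+\le1$. To complete the picture we show that the construction has no counterpart in these cases.

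The tool is a reweighting of Puiseux coefficients. Reweighting by constants is due to Bodirsky, Kummer and Thom [5]; we also move the exponents, subject to inequalities of the type found in tropical spectrahedra [1]. The *degree* of a semialgebraic function of $t$ is its leading exponent at $+\infty$.

**Lemma 4.1** *Let $Z(t)=\sum_\mu t^\mu Z^\mu$ be the Puiseux expansion of a semialgebraic symmetric matrix which is positive semidefinite for large $t$. Let $\Lambda$ be the set of degrees of those functions $u^TZ(t)u$, with $u$ constant, which are not eventually zero. Then $|\Lambda|$ is at most the order of $Z$. Suppose that $\varphi:\Lambda\to\mathbb R$ satisfies*

$$2\mu\le\mu'+\mu''\ \Longrightarrow\ 2\varphi(\mu)\le\varphi(\mu')+\varphi(\mu''). \tag{4.1}$$

*Then there are constants $c_\mu>0$ such that $\tilde Z(t)=\sum_{\mu\in\Lambda}c_\mu t^{\varphi(\mu)}Z^\mu$ is positive semidefinite for $t\ge1$, and $u^T\tilde Z(t)u\asymp t^{\varphi(\mu)}$ whenever $u^TZ(t)u$ has degree $\mu$.*

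**Proof.** Since $\sqrt{u^TZ(t)u}$ is a seminorm, the sets $\{u:u^TZ(t)u=O(t^\mu)\}$ form a chain of subspaces. This bounds $|\Lambda|$. Pass to a basis adapted to the chain and discard the rows and columns which are eventually zero.

Let $\mu_i$ be the degree of $Z_{ii}$. Then $u^TZu$ has degree $\max\{\mu_i:u_i\ne0\}$. Consequently the principal submatrix of $Z^\mu$ on $\{i:\mu_i=\mu\}$ is positive definite. Moreover, $Z_{ij}^2\le Z_{ii}Z_{jj}$ shows that $Z^\mu_{ij}=0$ unless $2\mu\le\mu_i+\mu_j$.

For small $\delta>0$, the function $\psi(\mu)=\mu+\delta\mu^2$ satisfies (4.1), with strict conclusion unless $\mu=\mu'=\mu''$. Take $c_\mu=e^{T\psi(\mu)}$ and put $\omega_\mu=c_\mu t^{\varphi(\mu)}$. Consider the matrix with entries $\tilde Z_{ij}/\sqrt{\omega_{\mu_i}\omega_{\mu_j}}$. As $T\to+\infty$, every term except those with $\mu=\mu_i=\mu_j$ tends to zero, uniformly in $t\ge1$. The limit is block diagonal and positive definite.

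For a fixed large $T$ we thus have $u^T\tilde Zu\asymp\sum_iu_i^2\omega_{\mu_i}$. Both conclusions follow, because (4.1) makes $\varphi$ nondecreasing. ■

**Theorem 4.1** *Consider Problem (2.1) with $n_+\le1$ or $n_-=0$. If the supremum is infinite, the divergence exponent has denominator at most $2^{k+4}$.*

**Proof.** Choose a semialgebraic maximizer $x(t)$ for $M(t)$. Since $M$ is eventually strictly increasing, $\ell(x(t))=t$ for large $t$. By (2.3), $x(t)^TQx(t)\asymp t^{1+\gamma}$.

There are a linear function $\lambda$ and a matrix $P$ such that

$$x^TQx\ge\lambda(x)^2-\|Px\|^2\quad\text{for all }x,$$

with the right-hand side $\asymp t^{1+\gamma}$ along $x(t)$. If $n_+=1$, diagonalization gives equality. If $n_-=0$, write the form as a sum of squares, keep a square of largest degree along $x(t)$, and take $P=0$.

After changing the sign of $\lambda$ if necessary, $\rho(t)=\lambda(x(t))-\|Px(t)\|$ is eventually positive. The degrees $\beta_1$ of $\rho(t)$ and $\beta_2$ of $\lambda(x(t))$ satisfy $\beta_1+\beta_2=1+\gamma$.

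Consider the block diagonal matrix, linear in $(x,s,\rho)$, with blocks

$$sA_0+\sum x_iA_i,\qquad\begin{pmatrix}\lambda(x)-\rho&(Px)^T\\Px&(\lambda(x)-\rho)I\end{pmatrix},\qquad s,\qquad b^Tx+b_0s,\qquad\rho,\qquad\lambda(x).$$

The second block is positive semidefinite exactly when $\|Px\|\le\lambda(x)-\rho$. Let $Z(t)\succeq0$ be the value of the whole matrix at $(x(t),1,\rho(t))$.

The set $\Lambda$ is the union of the sets of the blocks, and it contains $0,1,\beta_1,\beta_2$. The second block contributes at most two degrees. Indeed, either it vanishes, or after division by $\lambda-\rho$ it tends to a matrix whose kernel has dimension at most one. Hence $|\Lambda|\le k+6$.

Let $\Pi$ be the polyhedron of all $\varphi$ satisfying (4.1), $\varphi(0)=0$ and $\varphi(1)=1$. For $\varphi\in\Pi$, linearity shows that the matrix $\tilde Z(t)$ of Lemma 4.1 is the value of our matrix at some point $(\tilde x,\tilde s,\tilde\rho)$. Then $\tilde s\asymp1$, and $\hat x=\tilde x/\tilde s$ satisfies

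$$\hat x\in X,\qquad\ell(\hat x)\asymp t,\qquad\hat x^TQ\hat x\ge\tilde\rho\,\lambda(\tilde x)/\tilde s^2\asymp t^{\varphi(\beta_1)+\varphi(\beta_2)}.$$

By the definition of $\gamma$, we get $\varphi(\beta_1)+\varphi(\beta_2)\le1+\gamma$. The identity map gives equality, so $1+\gamma$ is the maximum of this linear function on $\Pi$.

The elements of $\Pi$ are nondecreasing and vanish at 0. Therefore $\Pi$ contains no line, and the maximum is attained at a vertex. A vertex solves a nonsingular integer system of $|\Lambda|-2$ equations of the form

$$\big(\varphi(\mu)-\varphi(\mu')\big)+\big(\varphi(\mu)-\varphi(\mu'')\big)=0.$$

By multilinearity, its determinant is a sum of $2^{|\Lambda|-2}$ minors of incidence matrices of directed graphs, each equal to $0$ or $\pm1$. Cramer's rule gives the bound. ■

A determinant bound of this kind was proved for mediated sets by Wang [17, Theorem 11]. His construction shows that exponential denominators do occur.

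**Example 4.1** *Let $\gamma\in(0,1)$ have denominator $q$, and put $\beta=(1+\gamma)/2$. By [17, Corollary 21], $\beta$ belongs to a set $\Gamma\subset(0,1)$ of at most $\lceil\log q\rceil+1$ numbers, each of which is the average of two distinct elements $\mu',\mu''$ of $\Gamma\cup\{0,1\}$. With $w_0=1$ and $w_1=t\ge1$, impose*

$$\begin{pmatrix}w_{\mu'}&w_\mu\\w_\mu&w_{\mu''}\end{pmatrix}\succeq0\qquad\text{for each }\mu=\tfrac12(\mu'+\mu'')\in\Gamma.$$

*The point $w_\mu=t^\mu$ is feasible. At any feasible point, the largest index maximizing $|w_\mu|t^{-\mu}$ cannot lie in $\Gamma$, so $|w_\mu|\le t^\mu$ for all $\mu$. Hence $w_\beta^2/t$ satisfies (2.2) and has divergence exponent $\gamma$ on a spectrahedron of order at most $2\lceil\log q\rceil+3$.*

Combining these results gives the classification.

**Theorem 4.2** *Fix $n_+\ge1$ and $n_-\ge0$. For a rational $\gamma\in(0,1)$ with denominator $q$, let $k(\gamma)$ be the least order for which some Problem (2.1) with this inertia, in any dimension, has divergence exponent $\gamma$. The following estimates hold, with constants depending only on $n_+,n_-$.*

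*i) If $n_+=1$ or $n_-=0$, then $k(\gamma)\asymp\log q$.*

*ii) If $n_+\ge2$ and $n_-\ge1$, then $k(\gamma)\asymp\sqrt{\log q}+\log\dfrac1{1-\gamma}$.*

**Proof.** The lower bounds are Theorem 4.1 and Proposition 2.1. The upper bounds for the inertias $(1,0)$ and $(2,1)$ are Example 4.1 and Theorem 3.1 with $m=\lceil\sqrt{\log q}\rceil$. To increase $n_+$ or $n_-$ by one, introduce a variable confined to $[-1,1]$ and add its square to the numerator, or subtract it. This raises the order by two and changes $f$ by $O(1)$. ■

**Corollary 4.1** *Fix an inertia with $n_+\ge1$. For large $k$, let $\gamma_k$ be the largest $\varepsilon$ such that*

$$M(R)=o(R^\varepsilon)\ \Longrightarrow\ \sup_{x\in X}f(x)<+\infty$$

*for all Problems (2.1) with this inertia and order at most $k$. Then $\gamma_k=2^{-\Theta(k)}$ if $n_+=1$ or $n_-=0$, and $\gamma_k=2^{-\Theta(k^2)}$ otherwise.*

**Proof.** The number $\gamma_k$ is the least divergence exponent in the class. Bound it below using $\gamma\ge1/q$, and above by applying Theorem 4.2 to powers of $1/2$. ■

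**Remark 4.1** *For $Q$ positive semidefinite, the criterion in [6, Theorem 3.4] amounts to $\|x^\perp\|=O(\|x\|^{1/2})$ at infinity in $X$, where $x^\perp$ is the component of $x$ orthogonal to $KerQ$. By Theorem 4.1, in Problem (2.1) it suffices that $\|x^\perp\|=o(\|x\|^{1/2+2^{-k-5}})$.*

### 4.1 Particular cases

We end with two consequences for quadratic forms of rank one. Suppose that a linear function has a unique minimizer on a compact spectrahedron of order $k$. By (2.4), it exceeds its minimum by at least a constant times the $2^k$-th power of the distance to that point. Subtracting one square can raise the exponent to $2^{\Omega(k^2)}$.

**Corollary 4.2** *For every integer $\nu$ with $2\le\nu<2^{m^2+1}$, there is a compact spectrahedron of order $16m+4$, containing the origin, on which $x_2-x_1^2\ge c\|x\|^\nu$. No such inequality holds on it with a smaller exponent.*

**Proof.** Apply Lemma 3.2 with $\nu_1=\nu_2=\nu$. For small $\theta>0$, put $h=g+\theta\alpha_1$ and $F=h-p^2=\Delta+\theta\alpha_1$. Part i) gives $F\ge c(\Delta+\tau^\nu)$. Since $F$ is bounded and $\nu\ge2$, part ii) gives

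$$c\|y\|^2\le g\le CF^{2/\nu}\quad\text{on }K. \tag{4.2}$$

On the arc, $\|y\|\asymp\tau$ and $F\asymp\tau^\nu$. Finally, choose coordinates with $x_1=p$ and $x_2=h$. ■

The function $x_1^2/x_2$ belongs to both classes of [6], and Theorem 4.1 applies to its divergence. For the attainment of a finite supremum, however, exponents $2^{\Theta(k^2)}$ appear even here.

**Corollary 4.3** *For every integer $N$ with $1\le N\le2^{m^2}-2$, there is a spectrahedron of order $16m+7$ on which $f(x)=x_1^2/x_2$ satisfies (2.2), has the unattained supremum $1$, and obeys $1-M(R)\asymp R^{-N}$.*

**Proof.** Take $\nu=2N+2$ in the preceding proof, and set

$$X=\{(y,t):t\ge1,\ \bar y=y/t\in K,\ h(y)=1\},$$

writing the equation as two inequalities. Choose coordinates with $x_1=p(y)$ and $x_2=t$. Since $K$ is compact, (2.2) holds. Since $h(\bar y)=1/t$, we have $f=1-tF(\bar y)$.

By (4.2), $h=p^2+F\le g+F\le CF^{2/\nu}$ on $K$. Hence $1-f\ge ct^{1-\nu/2}=ct^{-N}$ on $X$. On the arc $h\asymp\tau^2$, so for every large $t$ it contains a point with $h=1/t$. There $1-f\asymp t\tau^\nu\asymp t^{-N}$. ■

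**Remark 4.2** *This is optimal up to a constant factor in the order. Indeed, the proof of Proposition 2.1 i), applied to $\sup_X f-M(R)\asymp R^{-N}$, gives $N\le2^{C_0k^2}$ for every Problem (2.1) with a finite unattained supremum.*
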